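\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[left=3.5cm,top=3cm,right=3cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eq}{\operatorname{eq}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{The Typical Number of Integral Equilibria in Polymatroid Congestion Games with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An atomic splittable polymatroid congestion game with smooth, strictly increasing and convex costs has a unique equilibrium. It can be approximated by solving an \emph{integral} game, in which demand moves in packets of size $1/q$. In this paper, we ask how many equilibria the integral game has for a typical $q$. We assume integral ranks, twice continuously differentiable player-specific costs and a generic equilibrium; the last condition holds after almost every additive perturbation of the costs. For $n$ players, $m$ resources and an interior equilibrium, we prove that there are at least
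\[
\exp\Big(\frac{nm}{2}-O\Big(\frac{n\sqrt m+m\log(n+1)}{\epsilon}\Big)\Big)
\]
integral equilibria for all $q$ outside a set of density at most $\epsilon$. The constant $1/2$ cannot be improved. The proof tiles space by cells indexed by forests, using random priorities on the resources.

We also give bounds for equilibria on the boundary and for generic multimarket oligopolies with concave prices and quadratic production costs. In contrast, every integral polytope with fixed total demand that is not a polymatroid base polytope gives rise to games without any integral equilibrium for most $q$.
\end{abstract}

\section{Introduction}
In an atomic splittable congestion game, finitely many players divide their demands over resources whose costs grow with the load. A common way to solve such a game is to cut the demands into packets of a small size $k$ and to compute a pure Nash equilibrium of the resulting finite game. When the strategy spaces are polymatroid base polytopes and the costs are convex, a $k$-integral equilibrium exists~\cite{HKP}, and Harks and Timmermans~\cite{HT18} showed that it approximates the splittable equilibrium. Since the splittable equilibrium is unique~\cite{Harks26}, one might expect integral equilibria to be few once the packets are small.

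Small packets do not restore uniqueness, however. Take two players with demand $2$ and two links with cost $c(t)=t$. For every $k=1/q$ there are three integral equilibria: both players split evenly, or they tilt by one packet in opposite directions. This example is symmetric and full of ties, so it says little about other games. We study the following question. \emph{Given a generic game, how many integral equilibria does it have for most packet sizes?}

\subsection{Related Work}
Existence of integral equilibria for convex costs is due to Tran-Thanh et al.~\cite{Tran11} for singleton games and to Harks, Klimm and Peis~\cite{HKP} for polymatroids. The latter also construct, for non-polymatroid strategy spaces, games without an equilibrium at a given packet size. Harks and Timmermans used integral games to compute exact equilibria of affine singleton games~\cite{HT22} and approximate equilibria of polymatroid games with Lipschitz continuous costs~\cite{HT18}. Recently, Harks~\cite{Harks26} proved uniqueness of the splittable equilibrium for all polymatroids. For affine costs he also showed that every $k$-integral equilibrium is within $O(nm^3k)$ of it in each coordinate.

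Closest to our question is the work of Todd~\cite{Todd}, who discusses the multiplicity of integer equilibria in a single Cournot market with linear prices. Altman and Touati~\cite{AT} exhibit multiple equilibria in a three-link routing game with indivisible connections. Exponentially many pure equilibria also occur in random games with payoff ties~\cite{ACSZ}. For general polymatroid congestion games, we are not aware of any lower bound beyond the existence of one integral equilibrium.

\subsection{Our Results}
We fix a game with integral ranks and strictly increasing, convex, twice continuously differentiable costs, whose equilibrium is generic (Definition~\ref{def:generic}). Let $\eq(q)$ be the number of $1/q$-integral equilibria. Let $D$ be the dimension of the face of the joint strategy space that has the splittable equilibrium in its relative interior. For an interior equilibrium, $D=n(m-1)$.

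Our main result, Theorem~\ref{thm:main}, states that
\[
\log\eq(q)\ \ge\ D/2-6\Gamma/\epsilon
\]
for all $q$ outside a set of density at most $\epsilon$. The term $\Gamma$ depends only on the combinatorial type of the face. For interior equilibria and for singleton games it is $O(n\sqrt m+m\log(n+1))$. Thus, when $n$ and $m$ are large and the equilibrium is interior, each degree of freedom multiplies the number of integral equilibria by at least about $\sqrt{\mathrm e}$, whatever the costs are. A second bound shows that, for interior equilibria, the geometric mean of $\eq(q)$ is exponential in $n$ already for three resources.

The constant $1/2$ is best possible, and ``most $q$'' cannot be replaced by ``all large $q$'' (Theorem~\ref{thm:tight}). In the extremal games the arithmetic mean of $\eq(q)$ is about $(2^n/(n+1))^{m-1}$, which is exponentially larger than the typical value. The mean therefore does not answer our question. The polymatroid structure is needed as well: with any other integral polytope of fixed total demand, one can build a game with $\eq(q)=0$ for most $q$ (Theorem~\ref{thm:none}). Section~\ref{sec:cournot} transfers the lower bound to multimarket oligopolies. All results are asymptotic in $q$ for a fixed game, and we do not bound how large $q$ must be.

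The proof starts with a routine linearization, which turns equilibria into lattice points of a polytope. The main step gives every resource a priority order over the players. We show that these priorities select exactly one lattice point, together with a forest on the resources, and that the distribution of the forest does not depend on the priorities. For random priorities, the selected point then carries a random $0/1$ matrix, and every matrix with the same row and column sums yields another equilibrium.

Several ingredients have precedents. Priorities on resources come from two-sided markets~\cite{AGMRV}, and our cycle argument resembles the use of rotations in stable matching~\cite{IL}. Lemma~\ref{lem:det} is a variant of the matrix-forest theorem~\cite{Chaiken}. Related tilings appear in~\cite{McD,Stein}, and counting $0/1$ matrices through a product distribution follows Barvinok~\cite{Barvinok}.

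\section{Preliminaries}

\paragraph{Polymatroids.}
Let $E=\{1,\dots,m\}$ with $m\ge2$, and let $\chi_e$ be the unit vectors of $\R^E$. For a normalized, monotone and submodular $\rho:2^E\to\Z$ and an integer $0\le d\le\rho(E)$, the associated base polytope is
\[
\{x\in\R^E_{\ge0}\mid x(U)\le\rho(U)\ \forall U\subseteq E,\ x(E)=d\}.
\]
Its vertices are integral. A polytope in $\R^E_{\ge0}$ with integral vertices is of this form if and only if each of its edges is parallel to some $\chi_e-\chi_f$~\cite{Fujishige}.

\paragraph{Atomic splittable polymatroid congestion games.}
Each player $i\in N=\{1,\dots,n\}$ chooses a point $x_i$ in such a base polytope $P_i$. In a \emph{singleton} game, $P_i$ consists of all distributions of her demand over a subset of $E$. With $x_e=\sum_i x_{i,e}$, she pays $\pi_i(x)=\sum_e x_{i,e}c_{i,e}(x_e)$. Throughout, every $c_{i,e}$ is strictly increasing, convex and twice continuously differentiable on $\R_{\ge0}$. Signs do not matter, as adding one constant to all cost functions of a player changes no equilibrium.

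The function $\pi_i$ is strictly convex in $x_i$, with gradient $\mu_{i,e}(x)=c_{i,e}(x_e)+x_{i,e}c'_{i,e}(x_e)$. Hence $y$ is an equilibrium if and only if each $y_i$ minimizes $z\mapsto\mu_i(y)\cdot z$ over $P_i$. Every such game has exactly one equilibrium~\cite[Theorem 4.1]{Harks26}, which we denote by $y$.

\paragraph{Integral polymatroid congestion games.}
For a positive integer $q$ and $k=1/q$, the $k$-integral game restricts player $i$ to $P_i\cap k\Z^E$. We write $\eq(q)$ for its number of pure Nash equilibria. By~\cite{HKP}, $\eq(q)\ge1$. The \emph{average} of a sequence $f(q)$ is $\lim_{Q\to\infty}\frac1Q\sum_{q\le Q}f(q)$, and the \emph{density} of a set of positive integers is the average of its indicator. Logarithms and entropies are to base $\mathrm e$.

\paragraph{Generic equilibria.}
Let $\Phi_i$ be the face of $P_i$ on which $\mu_i(y)$ is minimized. Let $T_i$ be the linear space parallel to $\Phi_i$, and put $\Lambda_i=T_i\cap\Z^E$. We write $T=\prod_iT_i$, $\Lambda=\prod_i\Lambda_i$ and $D=\dim T$, and we fix a vertex $o$ of $\prod_i\Phi_i$.

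\begin{definition}[Generic equilibrium]\label{def:generic}
The equilibrium $y$ is \emph{generic} if every $y_i$ lies in the relative interior of $\Phi_i$, and the coordinates of $y-o$ in a basis of $\Lambda$, together with $1$, are linearly independent over $\Q$. It is \emph{interior} if moreover $D=n(m-1)$.
\end{definition}

\begin{lemma}\label{lem:generic}
For almost every $\beta\in\R^{N\times E}$, the game with costs $c_{i,e}+\beta_{i,e}$ has a generic equilibrium.
\end{lemma}
\begin{proof}
Fix a face of each $P_i$, with parallel space $T_i$. Let $C_i\subseteq T_i^\perp$ be the cone of vectors whose set of minimizers on $P_i$ contains that face. If the perturbed game has its equilibrium $y$ in the relative interior of the product of these faces, then $\beta=p-\mu(y)$ with $p\in\prod_iC_i$, where $\mu$ refers to the unperturbed costs. If $y$ is not generic, then some $p_i$ lies on the boundary of $C_i$ in $T_i^\perp$, or $y$ lies in one of countably many hyperplanes of the product face. Such pairs $(y,p)$ form a null set in a space of dimension $nm$. Their image under the locally Lipschitz map $(y,p)\mapsto p-\mu(y)$ is null, and there are finitely many choices of faces.
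\end{proof}

\paragraph{Blocks.}
Join $e$ and $f$ if $\Phi_i$ has an edge parallel to $\chi_e-\chi_f$. The components of this graph with at least two resources are the \emph{blocks} of player $i$. Then $T_i$ consists of the vectors that vanish outside her blocks and sum to zero on each of them. We index the blocks of all players by $j$ and write them as $B_j$, so $D=\sum_j(|B_j|-1)$. Let $n_e\le n$ be the number of blocks containing $e$, let $E'=\{e\mid n_e\ge1\}$, and define
\[
\Gamma=\Big(\sum_{e\in E'}n_e^2\Big)^{1/2}+\sum_{e\in E'}(1+\log n_e)+\sum_j\log(|B_j|+1).
\]
In a generic singleton game, and at an interior equilibrium, each player has at most one block. In both cases $\Gamma\le 2n\sqrt m+m(1+\log n)$.

\section{Small Packets and the Number of Equilibria}
In Section~\ref{sec:conditions} we describe the integral equilibria as lattice points. Section~\ref{sec:tiling} selects one of these points by priorities, and Section~\ref{sec:count} produces many more from it. Section~\ref{sec:limits} shows the limits of the resulting bound. We assume that $y$ is generic and that $D\ge1$; the lower bounds are trivial for $D=0$.

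\subsection{Equilibrium Conditions for Small Packets}\label{sec:conditions}
Until Lemma~\ref{lem:local} is proved, the $P_i$ may be arbitrary polytopes in $\R^E_{\ge0}$ with integral vertices. Put
\[
a_{i,e}=c'_{i,e}(y_e),\qquad b_{i,e}=a_{i,e}+y_{i,e}c''_{i,e}(y_e),\qquad h_{i,e}=a_{i,e}+b_{i,e}.
\]
If coordinate $e$ varies on $\Phi_i$, then $y_{i,e}>0$ and hence $0<a_{i,e}\le b_{i,e}$. For $u\in T$ and $v\in T_i$, let $u_e=\sum_iu_{i,e}$ and
\[
(Ju)_{i,e}=a_{i,e}u_{i,e}+b_{i,e}u_e,\qquad
Q_i(u,v)=v\cdot(Ju)_i+\tfrac12\sum_eh_{i,e}v_e^2 .
\]
The second-order form of the equilibrium conditions defines the set
\[
Z=\{u\in T\mid Q_i(u,v)\ge0\text{ for all }i\in N,\ v\in\Lambda_i\}.
\]
For $\omega\in T/\Lambda$, let $\nu(\omega)$ be the number of points of $Z$ in the coset $\omega$. From now on $\omega$ is uniformly distributed, and volume is normalized so that $T/\Lambda$ has volume one.

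Equip $T_i$ with the inner product $\langle v,v'\rangle_i=\sum_eh_{i,e}v_ev'_e$. Define $A:T\to T$ by $\langle v,(Au)_i\rangle_i=v\cdot(Ju)_i$ for all $v\in T_i$. Then $2Q_i(u,v)=\|(Au)_i+v\|_i^2-\|(Au)_i\|_i^2$, so $Z$ is the preimage under $A$ of the product of the Voronoi cells of the $\Lambda_i$. If $A$ is invertible, $Z$ is thus a polytope with $0$ in its interior, and
\begin{equation}\label{eq:vol}
\Ex\,\nu=\vol Z=1/|\det A|.
\end{equation}

\begin{lemma}\label{lem:local}
Suppose that $y$ is the only equilibrium, that it is generic, and that $A$ is invertible. Then $\eq(q)$ is bounded, and for every $t$ the set $\{q\mid\eq(q)=t\}$ has density $\Pr[\nu=t]$.
\end{lemma}
\begin{proof}
We argue along sequences $q\to\infty$. Every point of $P_i$ is within $O(k)$ of a $k$-integral point of $P_i$: write it as a convex combination of vertices and round the weights to multiples of $k$.

We first claim that if $x\to y$ and $z$ is a $k$-integral best response to $x_{-i}$, then $z\to y_i$ and eventually $z\in\Phi_i$. Convergence holds because $y_i$ is the only best response to $y_{-i}$. Suppose $z\notin\Phi_i$, and let $\delta$ be its distance from $o_i+T_i$. There is a constant $\gamma>0$ with
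\[
\delta\ge\gamma k\qquad\text{and}\qquad\mu_i(y)\cdot(z-y_i)\ge\gamma\delta .
\]
The first inequality holds as $(z-o_i)/k$ is an integral vector outside the rational subspace $T_i$. The second follows by writing $z$ as a convex combination of vertices. Some $z'\in o_i+k\Lambda_i$ has distance $\delta+O(k)=O(\delta)$ from $z$. It tends to $y_i$, so eventually it lies in $\Phi_i$. Moving from $z$ to $z'$ changes the cost by at most $-\gamma\delta+o(\delta)<0$. This proves the claim.

Let $x=y+ku\to y$ with $u\in T$, and let $v\in\Lambda_i$ with $kv\to0$. Since $\mu_i(y)\perp T_i$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\pi_i(x_i+kv,x_{-i})-\pi_i(x)=k^2\big(Q_i(u,v)+o(\|u\|\|v\|+\|v\|^2)\big).
\end{equation}

Fix $\eta\in(0,1)$, and consider $k$-integral equilibria $x=y+ku$. Their limit points are splittable equilibria, so $x\to y$. By the claim, eventually $u\in q(o-y)+\Lambda$. Applying~\eqref{eq:taylor} to the vectors of a basis of $\Lambda_i$ and their negatives gives $\|Au\|\le O(1)+o(\|u\|)$, so $u$ is bounded. By~\eqref{eq:taylor} again, its limit points lie in $Z$. Hence $u\in(1+\eta)Z$ for large $q$.

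Conversely, let $u\in(q(o-y)+\Lambda)\cap(1-\eta)Z$. For large $q$, the profile $x=y+ku$ is feasible and $k$-integral. By the claim, a best response of player $i$ has the form $x_i+kv$ with $v\in\Lambda_i$ and $kv\to0$. Since $Q_i(u,v)\ge\frac\eta2\|v\|_i^2$, equation~\eqref{eq:taylor} forces $v=0$ for large $q$. So $x$ is an equilibrium.

Thus, for large $q$, $\eq(q)$ lies between the numbers of points of $q(o-y)+\Lambda$ in $(1-\eta)Z$ and in $(1+\eta)Z$. By Weyl's theorem~\cite{KN}, these cosets are equidistributed in $T/\Lambda$. The volume of $(1+\eta)Z\setminus(1-\eta)Z$ tends to zero with $\eta$, and the lemma follows.
\end{proof}

We return to polymatroids. If $j$ is a block of player $i$ and $e\in B_j$, we use $(j,e)$ as an index in place of $(i,e)$. Given $u\in T$ and a number $\lambda_j$ for each block, the \emph{slacks} are
\[
s_{j,e}=(Ju)_{j,e}+h_{j,e}/2-\lambda_j\qquad(e\in B_j).
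\]

\begin{lemma}\label{lem:slack}
A point $u\in T$ lies in $Z$ if and only if some $\lambda$ gives $0\le s_{j,e}\le h_{j,e}$ for all pairs $(j,e)$.
\end{lemma}
\begin{proof}
If $u\in Z$, then $v=\chi_f-\chi_e$ shows that $(Ju)_{j,e}-h_{j,e}/2\le(Ju)_{j,f}+h_{j,f}/2$ for $e,f\in B_j$. Let $\lambda_j$ be the minimum of the right-hand side over $f$. Conversely, let $v$ be integral with sum zero on $B_j$. The contribution of this block to $Q_i(u,v)$ is
\[
\sum_{e\in B_j}\Big(v_e\big(s_{j,e}-\tfrac12h_{j,e}\big)+\tfrac12h_{j,e}v_e^2\Big)\ \ge\ \tfrac12\sum_{e\in B_j}h_{j,e}(v_e^2-|v_e|)\ \ge\ 0.\qedhere
\]
\end{proof}

\subsection{Priorities and Forests}\label{sec:tiling}
Choose a \emph{hub} $r_j\in B_j$ in every block, and let $I_r$ be the set of pairs $(j,e)$ with $e\in B_j\setminus\{r_j\}$. We regard $(j,e)\in I_r$ as an arc from $e$ to $r_j$. A set $F\subseteq I_r$ is a \emph{forest} if it has no directed cycle and at most one of its arcs leaves each resource. If $(j,e)\in F$, we call $j$ the \emph{pivot} of $e$. A resource in $E'$ without a pivot is a \emph{root}. Define
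\[
\wt(r,F)=\prod_{(j,e)\in F}b_{j,e}\prod_{(j,e)\in I_r\setminus F}a_{j,e}.
\]
Let the columns of $L$ be a basis of $\Lambda$, with rows indexed by the pairs $(j,e)$. The number $\Delta=\det(L^\top JL)$ does not depend on the basis.

\begin{lemma}\label{lem:det}
We have $\Delta=\sum_{r}\sum_{F\subseteq I_r\text{ forest}}\wt(r,F)>0$. In particular, $A$ is invertible.
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, $\Delta=\sum_I\det(L_I)\det((JL)_I)$, where $I$ runs over all sets of $D$ rows. The rows of a block sum to zero, so only the sets $I=I_r$ contribute. The coordinates in $I_r$ identify $\Lambda$ with $\Z^{I_r}$, so $\det L_{I_r}=\pm1$. The term of $I_r$ is therefore the determinant of the map $u|_{I_r}\mapsto(Ju)|_{I_r}$. Its matrix is $\operatorname{diag}(a)+\operatorname{diag}(b)G$, where for arcs $\alpha,\alpha'$
\[
G_{\alpha,\alpha'}=[\operatorname{tail}\alpha=\operatorname{tail}\alpha']-[\operatorname{tail}\alpha=\operatorname{head}\alpha'].
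\]
This determinant equals $\sum_{F\subseteq I_r}\wt(r,F)\det G_{F,F}$. If two arcs of $F$ share a tail, then $G_{F,F}$ has two equal rows. If $F$ contains a directed cycle, the columns of the cycle sum to zero. If $F$ is a forest, a topological order makes $G_{F,F}$ triangular with unit diagonal. Finally, $\det A=\Delta/\det(L^\top\operatorname{diag}(h)L)\neq0$.
\end{proof}

A \emph{priority profile} $\sigma$ gives, for each resource $e$, a linear order of the blocks containing $e$. Given $\sigma$, hubs $r$ and a forest $F$, a block $j$ is \emph{late} at $e$ if it comes after the pivot of $e$. It is \emph{early} at $e$ if it comes before the pivot or if $e$ is a root. We assign the windows
\[
W_{j,e}=\begin{cases}
[0,\ a_{j,e}) & \text{if $j$ is early at $e$,}\\
[a_{j,e},\ h_{j,e}) & \text{if $j$ is the pivot of $e$,}\\
[b_{j,e},\ h_{j,e}) & \text{if $j$ is late at $e$.}
\end{cases}
\]
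The \emph{cell} $C_\sigma(r,F)$ consists of all $u\in T$ for which some $\lambda$ has the following property: each $s_{j,e}$ lies in $W_{j,e}$, and it is the left endpoint exactly when $e=r_j$.

By Lemma~\ref{lem:slack}, every cell is contained in $Z$. The hubs determine $\lambda$. What remains is that, for $(j,e)\in I_r$, the difference $(Ju)_{j,e}-(Ju)_{j,r_j}$ lies in a prescribed open interval. Its length is $b_{j,e}$ for $(j,e)\in F$ and $a_{j,e}$ otherwise. These differences are the entries of $L^\top Ju$ for the basis $(\chi_{j,e}-\chi_{j,r_j})_{(j,e)\in I_r}$. Hence
\begin{equation}\label{eq:cell}
\vol C_\sigma(r,F)=\wt(r,F)/\Delta .
\end{equation}

\begin{lemma}\label{lem:packing}
If $u\in C_\sigma(r,F)$, $u'\in C_\sigma(r',F')$ and $u'-u\in\Lambda$, then $(u,r,F)=(u',r',F')$.
\end{lemma}
\begin{proof}
Let $\lambda,s$ and $\lambda',s'$ belong to the two points. Put $\delta=u'-u$, $\ell=\lambda'-\lambda$ and $S=\{j\mid\ell_j>0\}$.

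Fix a resource $e\in E'$. We consider only blocks containing $e$ and drop $e$ from double indices; $\delta_e=\sum_j\delta_j$ still denotes the change in total load. Let $g_j=0$ if $s_j<a_j$, and $g_j=\min\{1,s_j/b_j\}$ otherwise. This is a non-decreasing function of $s_j$. As $a_j\le b_j$, in each of the three windows we have
\[
s_j=b_jg_j+a_jf_j\quad\text{with}\quad 0\le f_j<1,
\]
and $f_j=0$ if $e=r_j$. In priority order, $g$ is either zero or of the form $(0,\dots,0,*,1,\dots,1)$ with a positive entry at the pivot. Define $g',f'$ in the same way. The vectors $g$ and $g'$ are comparable in the coordinatewise order. From $s'_j-s_j=a_j\delta_j+b_j\delta_e-\ell_j$ we obtain
\begin{equation}\label{eq:step}
a_j\delta_j=\ell_j-b_j\psi_j+a_j(f'_j-f_j),\qquad\text{where }\psi_j=\delta_e+g_j-g'_j .
\end{equation}
Since $\delta_e$ is an integer and $g,g'$ are comparable, at least one of two cases holds.
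\begin{itemize}
\item[(A)] $\delta_e\le0$ and $\psi\le0$. If $\ell_j\ge0$, then~\eqref{eq:step} gives $\delta_j>-1$, so $\delta_j\ge0$. If $j\in S$ and $r_j=e$, it gives $\delta_j>0$.
\item[(B)] $\delta_e\ge0$ and $\psi\ge0$. If $\ell_j\le0$, then~\eqref{eq:step} gives $\delta_j<1$, so $\delta_j\le0$.
\end{itemize}
In both cases $\sum_{j\in S}\delta_j\ge0$. In case (B), equality implies $\delta_e=0$ and $\delta_j=0$ for all $j\notin S$. Summed over all resources, these quantities give zero, because $\delta$ sums to zero on each block. So equality holds at every resource.

Suppose that $S\ne\emptyset$, and let $e$ be the hub in $r$ of a block in $S$. Then (A) fails at $e$. Hence (B) holds, $\delta_e=0$, and $g\le g'$ is false. In particular $g\neq0$, so $e$ has a pivot $p$ in $F$. If $p\notin S$, then $\delta_p=0$ and $s'_p=s_p-\ell_p\ge s_p$. Thus $g'_p\ge g_p>0$, which implies $g\le g'$, a contradiction. So $p\in S$, and the arc of $F$ leaving $e$ ends at $r_p$, again the hub of a block in $S$. Repeating the argument gives an infinite walk in $F$, which is impossible.

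Therefore $S=\emptyset$, and by symmetry $\ell=0$. In case (A), all $\delta_j$ are now non-negative and have a non-positive sum. In case (B), the signs are reversed. Hence $\delta=0$ and $s=s'$. The pivot of $e$ is the first block with $s_{j,e}\ge a_{j,e}$, and $e$ is a root if there is none. So $s$ determines the windows, then the hubs, and then the forest.
\end{proof}

\begin{corollary}\label{cor:tiling}
For every $\sigma$ and almost every coset $\omega$, there is exactly one triple $(u,r,F)$ with $u\in\omega\cap C_\sigma(r,F)$. The pair $(r,F)$ occurs with probability $\wt(r,F)/\Delta$, which does not depend on $\sigma$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:packing} there is at most one triple. By~\eqref{eq:cell} and Lemma~\ref{lem:det}, the expected number of triples is one.
\end{proof}

\subsection{Counting Integral Equilibria}\label{sec:count}
We now draw the priorities at random. Each pair $(j,e)$ receives an independent uniform time in $[0,1]$, independent of $\omega$, and every resource orders its blocks by time. Let $(u,r,F)$ be the triple of Corollary~\ref{cor:tiling}. By that corollary, $(r,F)$ is independent of the times.

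Call $(j,e)$ \emph{free} if $e$ is not a root and $j$ is not its pivot. On the free pairs, let $M_{j,e}=1$ if $j$ is late at $e$, and $M_{j,e}=0$ otherwise. Let $R(M)$ be the number of $0/1$ matrices on the free pairs with the same row and column sums as $M$.

\begin{lemma}\label{lem:swap}
Almost surely, $\nu(\omega)\ge R(M)$.
\end{lemma}
\begin{proof}
Let $M'$ have the same row and column sums as $M$, and put $u'=u+M'-M$, extending both matrices by zeros. Equal row sums give $u'-u\in\Lambda$, and equal column sums give $u'_e=u_e$ for all $e$. With the same $\lambda$, the slacks of $u'$ are $s_{j,e}+a_{j,e}(M'_{j,e}-M_{j,e})$. A slack increases only at an early pair, where it stays below $2a_{j,e}\le h_{j,e}$. It decreases only at a late pair, where it stays at least $b_{j,e}-a_{j,e}\ge0$. By Lemma~\ref{lem:slack}, $u'\in Z$.
\end{proof}

Next we show that most pairs are free. Let $t_j$ be the number of free pairs of block $j$, and put $Y=\sum_j\max\{0,\,|B_j|-1-t_j\}$.

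\begin{lemma}\label{lem:roots}
We have $\Ex\,Y\le2|E'|$.
\end{lemma}
\begin{proof}
Let $Y'$ count the pairs $(j,e)$ for which $e$ is a root and $r_j$ is not in the tree of $e$. At most one root in $B_j$ has $r_j$ in its tree, so $Y\le|F|+Y'$. Adding a pair counted by $Y'$ to $F$ gives a forest and multiplies the weight by $b_{j,e}/a_{j,e}\ge1$. The old forest can be recovered from the new one and the added arc. Hence $\Ex\,Y'\le\Ex|F|\le|E'|$.
\end{proof}

Let $U_1,U_2,\dots$ be independent and uniform in $[0,1]$. Given $U$, let $\xi_1,\xi_2,\dots$ be independent bits with means $U_1,U_2,\dots$. With $H$ denoting entropy, we have $H(\xi_1\mid U)=1/2$, since the binary entropy function integrates to $1/2$. Define
\[
\varphi(t)=H(\xi_1,\dots,\xi_t\mid \xi_1+\dots+\xi_t,\,U)=t/2-H(\xi_1+\dots+\xi_t\mid U).
\]

\begin{lemma}\label{lem:phi}
For all integers $t\ge0$, we have $0\le\varphi(t+1)-\varphi(t)\le1/2$ and
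\[
\varphi(t)\ge\max\{\,t/2-\log(t+1),\ \lfloor t/2\rfloor/7\,\}.
\]
\end{lemma}
\begin{proof}
Adding an independent bit to a sum raises its entropy by an amount between zero and the entropy of the bit. This gives the first claim. A sum of $t$ bits takes at most $t+1$ values, which gives $\varphi(t)\ge t/2-\log(t+1)$. Conditioning also on the sums of disjoint pairs of bits shows that $\varphi(t)\ge\lfloor t/2\rfloor\varphi(2)$. In $H(\xi_1+\xi_2\mid U)$, the values $0$ and $2$ each contribute $\Ex[-U_1U_2\log(U_1U_2)]=1/4$. The value $1$ has mean probability $1/2$, so by concavity it contributes at most $\frac12\log2$. Thus $\varphi(2)\ge\frac12(1-\log2)>1/7$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a polymatroid congestion game with integral ranks and strictly increasing, convex, twice continuously differentiable costs, whose equilibrium is generic.
\begin{enumerate}
\item The average of $\log\eq(q)$ is at least
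$\sum_j\varphi(|B_j|-1)-\sum_{e\in E'}(1+\log n_e)$.
\item For every $\epsilon\in(0,1)$, the set of $q$ with $\log\eq(q)<D/2-6\Gamma/\epsilon$ has density at most $\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:local}, \ref{lem:det} and~\ref{lem:swap}, it suffices to prove the corresponding bounds on the expectation and the lower tail of $\log R(M)$. Condition on $(r,F)$. For a non-root $e$, let $U_e$ be one minus the time of its pivot. The $U_e$ are independent and uniform. Given $U$, the entries of $M$ are independent, and those in column $e$ have mean $U_e$. In particular, the probability of a matrix depends only on its column sums.

\emph{Part 1.} Given $U$ and all row and column sums, $M$ is uniform on $R(M)$ matrices. Column $e$ has at most $n_e$ possible sums, and the rows are independent given $U$. Therefore
\begin{align*}
\Ex[\log R(M)\mid r,F]&=H(M\mid\text{row sums},\ \text{column sums},\ U)\\
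&\ge H(M\mid\text{row sums},\ U)-\sum_{e\in E'}\log n_e
=\sum_j\varphi(t_j)-\sum_{e\in E'}\log n_e .
\end{align*}
By Lemma~\ref{lem:phi}, $\sum_j\varphi(t_j)\ge\sum_j\varphi(|B_j|-1)-Y/2$. Take expectations and use Lemma~\ref{lem:roots}.

\emph{Part 2.} For a non-root $e$, let $K_e$ be the sum of column $e$. Given $(r,F)$, the $K_e$ are independent, and $K_e$ is uniform on $\{0,\dots,n_e-1\}$. Put $X_e=\log\binom{n_e-1}{K_e}\in[0,n_e]$ and $X=\sum_eX_e$. The entropy of column $e$ is $\log n_e+\Ex X_e$, and it is at least the conditional entropy $(n_e-1)/2$ given $U_e$. The number of free pairs is at least $D-Y$. Hence
\[
\Ex[X\mid r,F]\ \ge\ (D-Y)/2-\sum_{e\in E'}\log n_e .
\]
Let $\theta=\epsilon/3$. Each of the following three inequalities fails with probability at most $\theta$:
\[
Y\le\frac{2|E'|}{\theta},\qquad
X\ge\Ex[X\mid r,F]-\Big(\frac1\theta\sum_{e}n_e^2\Big)^{1/2},\qquad
R(M)\ge\frac{\theta\exp(X)}{\prod_j(|B_j|+1)} .
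\]
For the first we use Markov's inequality, and for the second Chebyshev's. For the third, note that $M$ is uniform on $\exp(X)$ matrices once its column sums are given. The row sums split these matrices into at most $\prod_j(|B_j|+1)$ classes, so the classes below the stated size cover at most a fraction $\theta$.

When all three hold, $\log R(M)\ge D/2-\Gamma/\theta-\log(1/\theta)$. As $\Gamma\ge1$, this is at least $D/2-2\Gamma/\theta=D/2-6\Gamma/\epsilon$.
\end{proof}

\begin{corollary}\label{cor:interior}
If the equilibrium in Theorem~\ref{thm:main} is interior, then
\[
\log\eq(q)\ \ge\ \frac{n(m-1)}2-\frac6\epsilon\big(2n\sqrt m+m(1+\log n)\big)
\]
outside a set of density at most $\epsilon$. For $m\ge3$, the average of $\log\eq(q)$ is at least $n/7-m(1+\log n)$.
\end{corollary}
\begin{proof}
Every player has the single block $E$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:phi}.
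\end{proof}

Since $\varphi(1)=0$, blocks with only two resources contribute nothing to the first bound of Theorem~\ref{thm:main}. We leave open whether they can be made to contribute in general.

\subsection{Limits of the Lower Bound}\label{sec:limits}
For affine costs, $\log\eq(q)$ is typically $O(D)$ in every generic game. Indeed, $h=2a$, and the empty forests in Lemma~\ref{lem:det} give
\[
\Delta\ \ge\ \det(L^\top\operatorname{diag}(a)L)=2^{-D}\det(L^\top\operatorname{diag}(h)L).
\]
So $\Ex\,\nu\le2^D$ by~\eqref{eq:vol}. We now show that the constant $1/2$ cannot be raised.

\begin{theorem}\label{thm:tight}
For all $n\ge1$, $m\ge2$ and $\epsilon\in(0,1)$, there is a singleton game with affine costs and a generic interior equilibrium such that:
\begin{enumerate}
\item the average of $\log\eq(q)$ is less than $D/2$;
\item $\log\eq(q)\le D/2+n\sqrt{m/\epsilon}$ outside a set of density at most $\epsilon$;
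\item $\eq(q)=1$ on a set of positive density;
\item the average of $\eq(q)$ is within $\epsilon$ of $(2^n/(n+1))^{m-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Give all players demand $1$. Choose a profile $y$ with positive entries such that the $y_{i,e}$ with $e<m$, together with $1$, are linearly independent over $\Q$. Let the costs have slope $1$ on the resources $e<m$ and slope $\eta>0$ on resource $m$. Choose the constant terms so that all $\mu_{i,e}(y)$ are equal. Then $y$ is a generic interior equilibrium.

Put $z_{i,e}=u_{i,e}+u_e$, so that $z_{i,m}=-\sum_{e<m}z_{i,e}$. By Lemma~\ref{lem:slack}, $Z$ is given by
\[
|z_{i,e}-z_{i,f}|\le2,\qquad|z_{i,e}-\eta z_{i,m}|\le1+\eta\qquad(i\in N,\ e,f<m).
\]
For small $\eta$ these sets are uniformly bounded. As $\eta\to0$, they converge in measure to the set $Z_0$ given by $|z_{i,e}|\le1$ for all $i$ and all $e<m$. Thus $\nu$ is uniformly bounded and, with probability tending to one, equals the number $\nu_0$ of points of $\omega$ in $Z_0$.

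The count $\nu_0$ is a product of independent factors, one for each $e<m$. For one such resource, the map $u\mapsto z$ sends $\Z^n$ onto the lattice of integral vectors whose sum is divisible by $n+1$. A uniform coset of this lattice is represented by $z^0+K\chi_1$, with $z^0$ uniform in $(-1,0)^n$ and $K$ uniform in $\{0,\dots,n\}$. Its points in $[-1,1]^n$ are obtained by adding $1$ to exactly $K$ coordinates of $z^0$. Hence
\[
\nu_0=\prod_{e<m}\binom{n}{K_e},\qquad K_e\text{ independent and uniform in }\{0,\dots,n\}.
\]
This gives $\Ex\,\nu_0=(2^n/(n+1))^{m-1}$ and $\Pr[\nu_0=1]>0$. Let $H_2$ be the binary entropy function. We have $\log\binom nt\le nH_2(t/n)$, and $\sum_{t=0}^nH_2(t/n)\le n/2$ by concavity. So $\Ex\log\nu_0\le(m-1)\frac{n^2}{2(n+1)}<D/2$. By Chebyshev's inequality, $\log\nu_0>D/2+n\sqrt{m/\epsilon}$ has probability at most $\epsilon/4$. For small $\eta$, all four claims follow from Lemma~\ref{lem:local}.
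\end{proof}

Without the polymatroid structure, one game can lack integral equilibria at most packet sizes, however small they are.

\begin{theorem}\label{thm:none}
Let $P\subseteq\{x\in\R^E_{\ge0}\mid x(E)=d\}$ have integral vertices, and suppose that it is not a polymatroid base polytope. For every $t\ge1$ there is a game with $2t$ players, whose strategy spaces are copies of $P$ on relabelled resources and whose costs are affine and strictly increasing, with the following properties. It has a unique splittable equilibrium, this equilibrium is generic, and $\{q\mid\eq(q)\ge1\}$ has density at most $(5/6)^t$.
\end{theorem}
\begin{proof}
The polytope $P$ has an edge whose primitive integral direction $w$ has at least three non-zero entries. After relabelling and a change of sign, $w_1,w_2>0>w_3$. Let $P_1=P$, and obtain $P_2$ and $w'$ by exchanging coordinates $2$ and $3$. One of $g=2$ and $g=3$ satisfies $w_g/w'_g\le-1$. Give player $1$ slope $1$ on resource $1$, give player $2$ slope $1$ on resource $g$, and let all other slopes be $\eta>0$.

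Choose points $y_1,y_2$ inside the two edges that satisfy the independence condition of Definition~\ref{def:generic}. Let $p_i$ be a vector that is minimized on $P_i$ exactly along the edge of player $i$. Choose the constant terms so that $\mu_i(y)=\kappa p_i$. For large $\kappa$, every minimizer of $\mu_i(x)=\kappa p_i+O(1)$ lies on that edge, and so does every equilibrium strategy.

Write $x_1=y_1+\tau_1w$ and $x_2=y_2+\tau_2w'$. On the edges, the best responses are $\tau_1=-\alpha_1\tau_2$ and $\tau_2=-\alpha_2\tau_1$, truncated to the feasible intervals, where
\[
\alpha_1=\frac{\sum_ea_{1,e}w_ew'_e}{2\sum_ea_{1,e}w_e^2},\qquad
\alpha_2=\frac{\sum_ea_{2,e}w_ew'_e}{2\sum_ea_{2,e}(w'_e)^2}.
\]
As $\eta\to0$, we have $\alpha_1\to1/2$ and $\alpha_2\to w_g/(2w'_g)\le-1/2$. Fix $\eta$ with $\alpha_1\alpha_2\le-1/5$. The composition of the two best responses is non-increasing, so $y$ is the only equilibrium. Moreover, $\det A=1-\alpha_1\alpha_2\ge6/5$.

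Take $t$ such games on disjoint resources, with the points $y$ chosen so that the independence condition holds jointly. By~\eqref{eq:vol}, $\Pr[\nu\ge1]\le\Ex\,\nu\le(5/6)^t$, and Lemma~\ref{lem:local} completes the proof.
\end{proof}

\section{Multimarket Cournot Oligopoly}\label{sec:cournot}
In a multimarket oligopoly with $n$ firms and $m$ markets, firm $i$ chooses quantities $x_{i,e}\ge0$ in its markets $e\in E_i$ and earns
\[
\sum_{e\in E_i}p_{i,e}(x_e)x_{i,e}-c_i\Big(\sum_{e\in E_i}x_{i,e}\Big)^2 .
\]
We assume that $c_i>0$ and that the prices $p_{i,e}$ are strictly decreasing, concave and twice continuously differentiable. Let $\eq(q)$ count the equilibria when all quantities must be multiples of $1/q$.

We use the transformation of Harks and Timmermans~\cite{HT18}. Choose a positive integer $d_i>\max_ep_{i,e}(0)/c_i$. A total output of $d_i$ or more yields a loss, so restricting the output to at most $d_i$ changes no equilibrium. Give player $i$ demand $d_i$, the resources $E_i$ with costs $-p_{i,e}$, and a private resource with cost $c_i(t-2d_i)$ at load $t$. The private resource takes the unused demand. Her cost is then minus her profit, up to a constant. The resulting singleton game has the same splittable and integral equilibria as the oligopoly.

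The equilibrium of this game is generic exactly when two conditions hold. First, the marginal profit of each firm is negative in each of its markets in which it does not sell. Second, the positive quantities, together with $1$, are linearly independent over $\Q$. We then call the oligopoly \emph{generic}. By Lemma~\ref{lem:generic} and Fubini's theorem, this holds after almost every shift of the price functions by constants. Here we use that a common shift of all costs of one player has no effect, and that one choice of $d_i$ serves any bounded set of shifts.

\begin{theorem}
Consider a generic multimarket oligopoly as above, and let $D$ be the number of pairs $(i,e)$ with positive equilibrium quantity. For every $\epsilon\in(0,1)$ and all $q$ outside a set of density at most $\epsilon$,
\[
\log\eq(q)\ \ge\ \frac D2-O\Big(\frac{n\sqrt m+m\log(n+1)}{\epsilon}\Big),
\]
where the implied constant is absolute.
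\end{theorem}
\begin{proof}
Each player uses her private resource in equilibrium. A firm that sells in some market thus has one block, consisting of its active markets and its private resource, and the other firms have none. So $D$ is the dimension in Theorem~\ref{thm:main}. Each market lies in at most $n$ blocks, and each private resource in at most one. Hence
\[
\Gamma\le\sqrt{mn^2+n}+m(1+\log n)+n+n\log(m+2),
\]
and the second part of Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
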